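\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\osc}{\operatorname{osc}}

\title{Sharp Convergence Criteria for HiPPO-LegS Discretizations\\
on Arbitrary Meshes and in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HiPPO-LegS memory unit of deep state space models stores $N$ Legendre coefficients of its input by solving a singular ordinary differential equation. Park, Suh, Hong, and Ryu proved that five discretizations of this equation converge for Riemann integrable inputs when $N$ is fixed and the mesh is uniform. We determine exactly when these two restrictions can be removed. A one-step scheme with rational stability function $R$ converges uniformly in $N$ on uniform meshes if and only if it is A-stable and $R(\infty)\ne-1$. It does so on all meshes if and only if it is A-stable and $|R(\infty)|<1$. For the five standard methods, we also find the exact range of dimensions that $n$ steps can support. In particular, the bilinear methods converge for all Riemann integrable inputs if and only if $N=o(n/\sqrt{\log n})$, and for all continuous inputs if and only if $N=\mathcal O(n/\sqrt{\log n})$.
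\end{abstract}

\section{Introduction}

Deep state space models process a long sequence by compressing its past into the state of a linear system \cite{s4}. The HiPPO framework \cite{hippo} gives this state a precise meaning as a list of orthogonal polynomial coefficients. Its best known instance is the HiPPO-LegS ordinary differential equation (ODE)
\begin{equation}\label{eq:legs}
c'(t)=-\frac1tAc(t)+\frac1tBf(t),
\end{equation}
whose solution $c(t)\in\mathbb R^N$ consists of the first $N$ Legendre coefficients of the input $f$ on $[0,t]$.

A model never solves \eqref{eq:legs} exactly. It runs a recurrence on samples of $f$. Park, Suh, Hong, and Ryu \cite[Theorem~2]{park} justified this practice for the forward Euler, backward Euler, bilinear, approximate bilinear, and zero-order hold methods. They proved that for fixed $N$ and Riemann integrable $f$, the state after $n$ equal steps on $[0,T]$ tends to $c(T)$ as $n\to\infty$.

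Two features of the application lie outside that theorem. First, recovering $f$ from the state requires $N\to\infty$, and $\|A\|$ grows like $N^2$. Second, LegS is intended to handle irregularly sampled data \cite{hippo}, and near the singularity a short step need not be short relative to the elapsed time. Which schemes still converge in these regimes? When a scheme fails, how large can $N$ be before it does?

\paragraph{Contributions.}
We give necessary and sufficient conditions, keeping the full class of Riemann integrable inputs. (i) Theorem~\ref{thm:class} classifies the convergent rational one-step schemes in all four regimes: uniform or arbitrary meshes, and bounded or arbitrary $N$. The convergence theorem of \cite{park} lies in the first regime, where every consistent scheme turns out to converge. With arbitrary $N$, A-stability is necessary but not sufficient, and the values $R(\infty)=1$ and $R(\infty)=-1$ behave differently. (ii) Theorem~\ref{thm:five} determines, for each of the five methods, exactly which sequences $N=N_n$ preserve convergence. The threshold for the two bilinear methods is $n/\sqrt{\log n}$. At this threshold they converge for every continuous input, but not for every Riemann integrable one.

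\subsection{Related works}

\paragraph{Discretization of state space models.}
The LegS ODE and its bilinear discretization come from \cite{hippo}, and logarithmic time is used to interpret LegS in \cite{train}. The work closest to ours is \cite{park}, from which we take the view of a scheme as a quadrature rule for $f$. Its estimates pass through the eigenvectors of $A$ and do not track $N$. Later work on nonsingular state space layers proves first-order convergence for Lipschitz inputs \cite{yu} and second-order convergence on nonuniform meshes for piecewise smooth data \cite{liu}. A floating-point failure of a fast LegS solver at large $N$ is reported in \cite{safari}. The divergence proved here occurs in exact arithmetic.

\paragraph{Singular ODEs and rough data.}
Difference methods for regular ODEs with Riemann integrable data were analyzed in \cite{chartres}. For singularities of the first kind, see \cite{dehoog} on explicit Runge--Kutta methods and \cite{burkotova} on collocation. These works consider systems of fixed dimension.

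\paragraph{A-stability and Hardy spaces.}
A-stability is the classical hypothesis for rational approximation of semigroups \cite{brenner}. The weak damping of high frequencies by the bilinear rule is also well known \cite{ervedoza}. We measure how this effect accumulates over the infinitely many time scales near $t=0$. Two of our tools are borrowed from function theory. Lemma~\ref{lem:energy} is a rational case of the product decomposition of de Branges--Rovnyak spaces \cite{sarason}, and Lemma~\ref{lem:contour} uses the Takenaka--Malmquist basis of a model space \cite{garcia}. We prove both in the form needed.

\section{Problem setting and preliminaries}

We use the notation of \cite{park}. For $1\le i,j\le N$, let $B_j=\sqrt{2j-1}$ and
\[
A_{ij}=B_iB_j\quad(i>j),\qquad A_{ii}=i,\qquad A_{ij}=0\quad(i<j).
\]
Then $Ae_1=B$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They are independent of $N$ except where $N$ is assumed bounded.

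\paragraph{The exact solution.}
The functions $\phi_j(x)=\sqrt{2j-1}\,P_{j-1}(2x-1)$, with $P_j$ the Legendre polynomials, form an orthonormal basis of $L^2(0,1)$. The vector $\Phi=(\phi_1,\dots,\phi_N)^{\mathsf T}$ satisfies $x\Phi'=(A-I)\Phi$ and $\Phi(1)=B$, so $\Phi(x)=x^{A-I}B$. If $f$ is integrable and has a Lebesgue point at $0$, the unique solution of \eqref{eq:legs} that is continuous on $[0,T]$ is
\begin{equation}\label{eq:exact}
c(t)=\int_0^1f(tx)\Phi(x)\,dx.
\end{equation}
For these facts see \cite[Theorem~1, Corollary~1 and its proof]{park}. As in that paper, \eqref{eq:exact} is the target for every Riemann integrable $f$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
|c(t)|^2\le\frac1t\int_0^t|f|^2 .
\end{equation}
Since dilations are continuous in $L^2$, it also shows that $c$ is continuous on $(0,T]$, uniformly in $N$.

The eigenvalues of $A$ are $1,\dots,N$, so $u(A)$ is defined whenever $u$ is defined at these points. For $j\le N$, define $\chi_j\in\mathbb R^N$ by $\chi_j^{\mathsf T}\Phi(x)=x^{j-1}$. Then $\chi_j^{\mathsf T}A=j\chi_j^{\mathsf T}$ and $\chi_j^{\mathsf T}B=1$, so
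\begin{equation}\label{eq:chi}
\chi_j^{\mathsf T}u(A)B=u(j).
\end{equation}
For fixed $N$, the quantities $|u(A)B|$ and $\max_{j\le N}|u(j)|$ are therefore comparable.

\paragraph{Rational one-step schemes.}
A \emph{run} consists of a dimension $N$, nodes $0=t_0<\dots<t_n\le T$, and sampling points $\xi_k\in[t_{k-1},t_k]$. Put
\[
h_k=t_k-t_{k-1},\quad h=\max_kh_k,\quad \tau_k=h_k/t_k\in(0,1],\quad f_0=f(0),\quad f_k=f(\xi_k).
\]
The mesh is \emph{uniform} if all $h_k$ are equal, in which case $\tau_k=1/k$. On any mesh $\tau_k\ge\int_{t_{k-1}}^{t_k}(t+h)^{-1}dt$, and hence
\begin{equation}\label{eq:mesh}
\sum_{t_k>r}\tau_k\ge\log\frac{t_n}{r+h}\qquad(r\ge0).
\end{equation}

Throughout, $R$ is a real rational function with no pole in $[0,\infty)$ and with $R(z)=1-z+\mathcal O(z^2)$ at $0$. Its \emph{scheme} is
\begin{equation}\label{eq:scheme}
c^0=f_0e_1,\qquad c^k=R(\tau_kA)c^{k-1}+\bigl(I-R(\tau_kA)\bigr)e_1f_k .
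\end{equation}
This results from freezing $1/t$ at $1/t_k$ and $f$ at $f_k$, and taking one step of a Runge--Kutta method with stability function $R(-z)$. We call $R$ \emph{A-stable} if $|R(z)|\le1$ for $\Re z\ge0$.

A \emph{refining sequence} is a sequence of runs with $h\to0$ and $\inf t_n>0$. The scheme \emph{converges for $f$} along it if $|c^n-c(t_n)|\to0$. Because $A$ is lower triangular, increasing $N$ only appends components to $c^n$ and $c(t)$, so the error is nondecreasing in $N$.

\paragraph{The five standard methods.}
These are defined in \cite{park} for $\xi_k=t_k=kT/n$. \textbf{Backward Euler} is \eqref{eq:scheme} with $R(z)=1/(1+z)$. The \textbf{approximate bilinear} method is \eqref{eq:scheme} with $R(z)=(2-z)/(2+z)$. \textbf{Forward Euler} is $c^1=c^0$, $c^{k+1}=(I-A/k)c^k+Bf_k/k$. Its $n$-th iterate is the $(n-1)$-th iterate of \eqref{eq:scheme} with $R(z)=1-z$. \textbf{Zero-order hold} returns \eqref{eq:exact} for the step function equal to $f_k$ on $[t_k,t_{k+1})$. The \textbf{bilinear} method is
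\[
c^k-c^{k-1}=\frac{Bf_{k-1}-Ac^{k-1}}{2(k-1)}+\frac{Bf_k-Ac^k}{2k},
\]
with the first fraction omitted for $k=1$. Let $d^k$ denote the approximate bilinear iterates. They satisfy $d^k-d^{k-1}=\frac1k\bigl(Bf_k-\frac12A(d^{k-1}+d^k)\bigr)$. Taking $k=1$, and then averaging consecutive equations, shows that the bilinear iterates are
\begin{equation}\label{eq:average}
c^k=\tfrac12(d^{k-1}+d^k)\qquad(k\ge1).
\end{equation}

\paragraph{Symbols.}
All the methods are exact for constant inputs, so we may subtract $f(0)$. When $f_0=0$, the scheme \eqref{eq:scheme} gives $c^n=u(A)B$, where
\begin{equation}\label{eq:symbol}
u=\sum_{l=1}^nf_lw_l,\qquad w_l(\lambda)=\frac{\Pi_l(\lambda)-\Pi_{l-1}(\lambda)}{\lambda},\qquad
\Pi_l(\lambda)=\prod_{k=l+1}^nR(\tau_k\lambda).
\end{equation}
We call $u$ the \emph{symbol} of the samples. It does not depend on $N$. The samples with $p<l\le q$ contribute $\Pi_qv_{p,q}$ to it, where
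\[
v_{p,q}(\lambda)=\sum_{l=p+1}^qf_l\,\frac{1-R(\tau_l\lambda)}{\lambda}\prod_{k=l+1}^qR(\tau_k\lambda).
\]

\paragraph{Hardy spaces.}
Let $H^2_\sigma$ be the Hardy space of $\Re\lambda>\sigma$, with $\|u\|_\sigma^2=\frac1{2\pi}\int_{\mathbb R}|u(\sigma+i\omega)|^2d\omega$. These integrals decrease as the line moves right. In particular $\|u\|_{1/2}\le\|u\|_0$ on $H_0^2$. By the Paley--Wiener theorem, the Mellin transform $\hat g(\lambda)=\int_0^1g(x)x^{\lambda-1}dx$ is unitary from $L^2(0,1)$ onto $H^2_{1/2}$.

\begin{lemma}\label{lem:mellin}
\begin{enumerate}
\item[(i)] If $u\in H^2_{1/2}$, then $|u(A)B|$ increases to $\|u\|_{1/2}$ as $N\to\infty$. If $b$ is analytic with $|b|\le1$ on $\Re\lambda>1/2$, then $\|b(A)\|\le1$.
\item[(ii)] If $u$ is rational and has no pole at a positive integer, then $|u(\lambda)|\le\sup_N|u(A)B|$ for $\Re\lambda\ge1$.
\item[(iii)] If $u$ is rational, has all its poles in $\Re\lambda<0$, and is $\mathcal O(\lambda^{-2})$ at infinity, then
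\[
|u(A)B|^2\ge\|u\|_{1/2}^2-N^{-2}\|\lambda u\|_0^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\Phi(x)=x^{A-I}B$, the vector $\hat g(A)B=\int_0^1g\Phi$ lists the first $N$ Legendre coefficients $g_j$ of $g$. The first claim is thus Parseval's identity. Every $y\in\mathbb C^N$ equals $\hat g(A)B$ for $g=y^{\mathsf T}\Phi$, so $|b(A)y|\le\|b\hat g\|_{1/2}\le|y|$.

(ii) If the supremum $M$ is finite, the vectors $u(A)B$ list the coefficients of a single $g\in L^2(0,1)$ of norm $M$. By \eqref{eq:chi}, $\hat g(j)=u(j)$ for all $j\ge1$. By Cauchy--Schwarz, $|\hat g|\le M$ on $\Re\lambda\ge1$. Write $u=p/q$ with polynomials $p,q$. For large $d$, the function $(q\hat g-p)/\lambda^d$ is bounded and analytic on $\Re\lambda>1$. Its zeros $2,3,\dots$ violate the Blaschke condition, so $u=\hat g$.

(iii) Here $u=\hat g$, where $G(s)=g(e^{-s})$ is the inverse Laplace transform of $u$. Both $G$ and $G'$ decay exponentially and $G(0)=0$. Hence $\int_0^1x|g'|^2dx=\int_0^\infty|G'|^2ds=\|\lambda u\|_0^2$. Legendre's equation reads $-(x(1-x)\phi_j')'=j(j-1)\phi_j$. It shows that the functions $\phi_j'/\sqrt{j(j-1)}$, $j\ge2$, are orthonormal for the weight $x(1-x)$, and that the coefficients of $g'$ in this system are $\sqrt{j(j-1)}\,g_j$. By Bessel's inequality,
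\[
N^2\sum_{j>N}|g_j|^2\le\sum_jj(j-1)|g_j|^2\le\int_0^1x(1-x)|g'|^2dx\le\|\lambda u\|_0^2.\qedhere
\]
\end{proof}

\section{Convergence is decided near $t=0$}

In this section, we reduce convergence to a question about the earliest samples. The main tool is an energy inequality that holds for every A-stable scheme on every mesh.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $b_1,\dots,b_n$ be rational, with $|b_k|\le1$ on $\Re\lambda\ge0$ and $b_k(\lambda)=1-\alpha_k\lambda+\mathcal O(\lambda^2)$, where $\alpha_k>0$. For all $f_1,\dots,f_n\in\mathbb C$,
\[
\Bigl\|\sum_{l=1}^nf_l\frac{1-b_l}{\lambda}\prod_{k=l+1}^nb_k\Bigr\|_0^2\le\sum_{l=1}^n\alpha_l|f_l|^2 .
\]
In particular, if $R$ is A-stable, then $\|v_{p,q}\|_{1/2}^2\le\|v_{p,q}\|_0^2\le\sum_{p<l\le q}\tau_l|f_l|^2$.
\end{lemma}

\begin{proof}
The function on the left is obtained from $v=0$ by $n$ updates of the form $v^+=bv+f(1-b)/\lambda$. Each update maps rational functions in $H_0^2$ to such functions. Since $v^+-f/\lambda=b\,(v-f/\lambda)$, we have $|v^+-f/\lambda|\le|v-f/\lambda|$ at $\lambda=i\omega\ne0$. With $d=v^+-v$, expanding the squares gives
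\[
|v^+(i\omega)|^2-|v(i\omega)|^2\le-2\Re\frac{\bar f\,d(i\omega)}{i\omega}.
\]
Cauchy's theorem in the right half-plane, indented at $0$, gives
\[
\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{d(i\omega)}{i\omega}\,d\omega=-\frac{d(0)}2=-\frac{\alpha f}2.
\]
Thus $\|v^+\|_0^2\le\|v\|_0^2+\alpha|f|^2$, and the lemma follows by induction.
\end{proof}

For a given run and $0<\delta\le1$, we measure the influence of the early samples by
\[
\Lambda(\delta)=\max\bigl\{|c^n| : f_0=0,\ f_l\in[-1,1],\ f_l=0\text{ whenever }t_l>\delta t_n\bigr\}.
\]
We also write $\osc(r)=\sup_{0\le t\le r}|f(t)-f(0)|$.

\begin{lemma}[Localization]\label{lem:local}
Fix a refining sequence. In (i) and (ii), assume that $f$ is Riemann integrable and that either $R$ is A-stable or $N$ is bounded.
\begin{enumerate}
\item[(i)] If $f$ vanishes on $[0,r]$ for some $r>0$, the scheme converges for $f$.
\item[(ii)] If $\limsup\Lambda(\delta)<\infty$, then $\limsup|c^n-c(t_n)|\le\osc(\delta T)\bigl(\sqrt\delta+\limsup\Lambda(\delta)\bigr)$.
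\item[(iii)] If $\xi_k=t_k$ and $\Lambda(1)$ is unbounded, the errors are unbounded for some continuous input.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii), we may pass to a subsequence with $t_n\to t>0$, and with $N$ constant if it is bounded.

(i) Let $g$ be any Riemann integrable input vanishing on $[0,r]$. Its nonzero samples have $t_l>r$, so $\tau_l\le h_l/r$. For small $h$, its numerical state satisfies
\[
|c^n|^2\le C_r\sum_lh_l|g(\xi_l)|^2 .
\]
In the A-stable case this follows from Lemmas~\ref{lem:mellin}(i) and~\ref{lem:energy}. For fixed $N$, we have $0\le R(\tau_kj)\le1$ when $t_k>r$, $j\le N$, and $h$ is small. Hence $|w_l(j)|\le C\tau_l$ for $t_l>r$, and Cauchy--Schwarz applies. By convergence of Riemann sums and \eqref{eq:bessel}, the upper limit of the error for $g$ is at most $C\|g\|_{L^2(0,T)}$, with $C$ independent of $g$.

By density, it now suffices to treat $f=\mathbf 1_{(s,T]}$ with $s\ge r$ and $s\ne t$. If $s>t$, both states are eventually zero. If $s<t$, the samples are $0$ for $l\le L$ and $1$ for $l>L$, where $t_L\to s$. The sum \eqref{eq:symbol} telescopes, and the error is $E(A)B$ with
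\[
E(\lambda)=\bigl((s/t_n)^\lambda-\Pi_L(\lambda)\bigr)/\lambda .
\]
We have $\max_{k>L}\tau_k\to0$ and $\sum_{k>L}\tau_k\to\log(t/s)$. Therefore $E\to0$ pointwise on $\Re\lambda\ge1/2$, which settles the case of fixed $N$. If $R$ is A-stable, then $|E|\le2/|\lambda|$ there, so $\|E\|_{1/2}\to0$ by dominated convergence.

(ii) Subtract $f(0)$ and split $f$ at $r=\delta t/2$. Part (i) applies to $f\mathbf 1_{(r,T]}$. The samples of $f\mathbf 1_{[0,r]}$ eventually vanish for $t_l>\delta t_n$, so its numerical state has norm at most $\osc(\delta T)\Lambda(\delta)$. By \eqref{eq:bessel}, its exact state eventually has norm at most $\osc(\delta T)\sqrt\delta$.

(iii) Any samples in $[-1,1]$ can be interpolated by a continuous function bounded by $1$. The error maps on $C[0,T]$ thus have norms at least $\Lambda(1)-1$, and the uniform boundedness principle applies.
\end{proof}

\section{Classification of convergent LegS schemes}

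We now state the classification. Its proof consists of an upper bound on $\Lambda(\delta)$ in Section~\ref{sec:suff} and lower bounds on $\Lambda(1)$ in Section~\ref{sec:nec}.

\begin{theorem}[Convergence criteria]\label{thm:class}
In each of the following regimes, the scheme \eqref{eq:scheme} converges for every Riemann integrable $f$ along every refining sequence if and only if $R$ satisfies the stated condition.
\begin{center}\upshape
\begin{tabular}{clll}
\toprule
& Meshes & Dimension $N$ & Condition\\
\midrule
(a) & uniform & bounded & none\\
(b) & arbitrary & bounded & $-1<R(x)\le1$ for all $x\in[0,\infty)$\\
(c) & uniform & arbitrary & $R$ is A-stable and $R(\infty)\ne-1$\\
(d) & arbitrary & arbitrary & $R$ is A-stable and $|R(\infty)|<1$\\
\bottomrule
\end{tabular}
\end{center}
If the condition fails, the regime contains a refining sequence with $t_n=T$ and $\xi_k=t_k$ along which the errors are unbounded for some continuous $f$.
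\end{theorem}

\subsection{Stable schemes forget early samples}\label{sec:suff}

We first record how strongly an A-stable function damps.

\begin{lemma}\label{lem:damp}
Let $R$ be A-stable. There is $\gamma\in(0,1]$ such that
\[
|R(\tau\lambda)|\le e^{-\gamma\tau}\qquad\text{for }\Re\lambda=\tfrac12,\quad0<\tau\le1,\quad\tau|\lambda|\le1 .
\]
If $|R(\infty)|<1$, the restriction $\tau|\lambda|\le1$ can be dropped. If $R(\infty)=\pm1$, then $R(z)=R(\infty)\bigl(1-\beta/z+\mathcal O(z^{-2})\bigr)$ at infinity, with $\beta>0$.
\end{lemma}

\begin{proof}
Since $R$ is not constant, $|R(1)|<1$. The Schwarz--Pick lemma in the variable $\zeta=(1-z)/(1+z)$ gives $1-|R(z)|\ge\frac{1-|R(1)|}{1+|R(1)|}(1-|\zeta|)$. As $1-|\zeta|^2=4\Re z/|1+z|^2$, we obtain
\[
1-|R(z)|\ge\kappa\,\frac{\Re z}{|1+z|^2}\qquad(\Re z>0).
\]
This proves the damping estimate on any bounded range of $\tau|\lambda|$. If $|R(\infty)|<1$, then $|R|$ is bounded away from $1$ outside a large disc, which covers the remaining range. Letting $z\to+\infty$ in the same inequality gives $\beta>0$.
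\end{proof}

We use the following \emph{dyadic decomposition} on uniform meshes. Set $q_0=\lfloor\delta n\rfloor$ and $q_{i+1}=\lfloor q_i/2\rfloor$, and abbreviate $v_q=v_{\lfloor q/2\rfloor,q}$. Note that $\sum_{\lfloor q/2\rfloor<l\le q}1/l\le1$. For A-stable $R$ and samples as in the definition of $\Lambda(\delta)$, Lemma~\ref{lem:energy} therefore gives
\begin{equation}\label{eq:dyadic}
u=\sum_{q_i\ge1}\Pi_{q_i}v_{q_i},\qquad\|v_{q_i}\|_0\le1,\qquad q_i\le2^{-i}\delta n .
\end{equation}

\begin{lemma}\label{lem:forget}
In each regime of Theorem~\ref{thm:class}, the stated condition implies
\[
\Lambda(\delta)\le C(\delta+h/t_n)^\gamma\qquad(0<\delta\le1).
\]
The constants $C,\gamma>0$ depend only on $R$ and, in (a) and (b), on the bound for $N$.
\end{lemma}

\begin{proof}
Take samples as in the definition of $\Lambda(\delta)$, and let $L$ be the last index with $t_L\le\delta t_n$. In (a) and (b) it suffices to bound $u(j)$ for $j\le N$. In these cases, fix $\tau_*>0$ such that $0\le R(\tau j)\le e^{-\tau/2}$ for $0\le\tau\le\tau_*$ and $j\le N$.

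\emph{Regime (a).} Only a bounded number of indices satisfy $1/k>\tau_*$, so $|\Pi_l(j)|\le C\sqrt{l/n}$ for $l\ge1$. Also $|1-R(j/l)|\le C/l$. Hence $|u(j)|\le C\sum_{l\le\delta n}(ln)^{-1/2}\le C\sqrt\delta$.

\emph{Regime (b).} On $[0,N]$, the function $R$ is at most $1$ and bounded away from $-1$. Thus $|1-R|\le C(1-|R|)$ there, and
\[
|u(j)|\le C\sum_{l=1}^L\bigl(|\Pi_l(j)|-|\Pi_{l-1}(j)|\bigr)\le C|\Pi_L(j)|.
\]
Put $r=\delta t_n+h/\tau_*$. If $t_k>r$, then $k>L$ and $\tau_k\le\tau_*$. By \eqref{eq:mesh}, $|\Pi_L(j)|\le((r+h)/t_n)^{1/2}$.

\emph{Regime (d).} Put $\theta_l=\sum_{k>l}\tau_k$ and $I_m=\{1\le l\le L:m\le\theta_l<m+1\}$ for integers $m\ge0$. A nonempty $I_m$ is an interval of indices $p<l\le q$, with $m>\theta_L-1$ and
\[
\sum_{l\in I_m}\tau_l=\tau_{p+1}+\theta_{p+1}-\theta_q\le2 .
\]
Lemmas~\ref{lem:energy} and~\ref{lem:damp} give $\|\Pi_qv_{p,q}\|_{1/2}\le\sqrt2\,e^{-\gamma m}$. Summing over $m$ and using \eqref{eq:mesh}, we get $\|u\|_{1/2}\le Ce^{-\gamma\theta_L}\le C(\delta+h/t_n)^\gamma$.

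\emph{Regime (c).} By (d), only the case $R(\infty)=1$ remains. High frequencies are then weakly damped, but the scheme puts little energy into them. To see this, let $b_k(\mu)=R(1/(k\mu))=1-\beta k\mu+\mathcal O(\mu^2)$. These functions satisfy the hypotheses of Lemma~\ref{lem:energy}. Substituting $\mu=1/\lambda$ in the integral over the imaginary axis, we find
\[
\|\lambda v_q\|_0^2=\Bigl\|\sum_{\lfloor q/2\rfloor<l\le q}f_l\frac{1-b_l}{\mu}\prod_{k=l+1}^qb_k\Bigr\|_0^2\le\beta q^2 .
\]
In particular, the rational function $\lambda v_q$ belongs to $H^2_0$. On $\Re\lambda=1/2$, apply Lemma~\ref{lem:damp} to the factors with $k>\max(q,|\lambda|)$ and bound the others by $1$. This gives
\[
|\Pi_q(\lambda)|\le\Bigl(\frac{2(q+|\lambda|)}n\Bigr)^\gamma\le\Bigl(\frac{2q}n\Bigr)^\gamma\Bigl(1+\frac{|\lambda|}q\Bigr).
\]
Hence $\|\Pi_qv_q\|_{1/2}\le(1+\sqrt\beta)(2q/n)^\gamma$, and \eqref{eq:dyadic} yields $\|u\|_{1/2}\le C\delta^\gamma$.
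\end{proof}

\subsection{All other schemes amplify bounded inputs}\label{sec:nec}

When $R(\infty)=-1$, alternating samples resonate with the scheme and produce a quadratic exponential sum. We need the following elementary estimate.

\begin{lemma}\label{lem:gauss}
If $L\ge1$ is an integer and $\theta L^2\ge16$, then $\bigl|\sum_{l=1}^Le^{i\theta l^2}\bigr|\ge\frac35\theta^{-1/2}-\theta L^2$.
\end{lemma}

\begin{proof}
The sum differs from $\int_0^Le^{i\theta x^2}dx$ by at most the total variation of the integrand, which is $\theta L^2$. The Fresnel integral over $(0,\infty)$ has modulus $\frac12\sqrt{\pi/\theta}$. Integration by parts bounds its tail over $(L,\infty)$ by $1/(\theta L)\le\frac14\theta^{-1/2}$. Finally, $\frac{\sqrt\pi}2-\frac14>\frac35$.
\end{proof}

\begin{lemma}\label{lem:amplify}
If $R$ violates the condition of a regime in Theorem~\ref{thm:class}, that regime contains a refining sequence with $t_n=T$ along which $\Lambda(1)\to\infty$.
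\end{lemma}

\begin{proof}
Case 1 below covers (b), Cases 2 and 3 cover (c), and Cases 2--4 cover (d).

\emph{Case 1: $|R(x_0)|\ge1$ and $R(x_0)\ne1$ for some $x_0>0$.} Fix $N>x_0$, and let $\varepsilon>0$ be so small that $R(\varepsilon N)\ne0$. Place nodes at $T(1-\varepsilon)^i$ for $0\le i\le m$, where $m$ is chosen so that $r=T(1-\varepsilon)^m\le\varepsilon T$. Add the nodes $r(1-x_0/N)^i$ for $1\le i\le M$, and the node $0$. Then $h\le\varepsilon T$. The $M$ steps just below $r$ have $\tau_l=x_0/N$, so each of them satisfies
\[
|w_l(N)|\ge|R(\varepsilon N)|^m\,|1-R(x_0)|/N>0 .
\]
Choosing $f_l=\operatorname{sign}w_l(N)$ makes $u(N)$ arbitrarily large as $M\to\infty$. By \eqref{eq:chi}, the same holds for $\Lambda(1)$. Now let $\varepsilon\to0$, taking $M$ large enough each time.

\emph{Case 2: $R$ is not A-stable.} There is $z_0$ with $\Re z_0>0$ and $1<|R(z_0)|<\infty$. Choose $\varepsilon\in(0,1)$ and $\rho>1$ such that $\rho\le|R(sz_0)|<\infty$ for $1\le s\le1/(1-\varepsilon)$. On the uniform mesh, let $f_l=1$ for $l>L=\lceil(1-\varepsilon)n\rceil$ and $f_l=0$ otherwise. Then $u=(1-\Pi_L)/\lambda$ and
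\[
|u(nz_0)|\ge\frac{\rho^{\,n-L}-1}{n|z_0|}\to\infty .
\]
Lemma~\ref{lem:mellin}(ii) provides dimensions $N_n$ for which $|u(A)B|\to\infty$.

\emph{Case 3: $R$ is A-stable and $R(\infty)=-1$.} Take the uniform mesh and $f_l=(-1)^l$ for $l\ge1$. Let $\lambda=\frac12+i\omega$ with $n^{7/4}\le\omega\le\beta n^2/32$, and put $\theta=\beta/(2\omega)$. By Lemma~\ref{lem:damp}, uniformly for $k\le n$,
\[
R(\lambda/k)=-\exp\bigl(i\beta k/\omega+\mathcal O(n^2/\omega^2)\bigr).
\]
Both $n/\omega$ and $n^3/\omega^2$ are at most $n^{-1/2}$. Hence
\[
\lambda w_l(\lambda)=2(-1)^{n-l}e^{i\theta(n^2-l^2)}+\mathcal O(n^{-1/2}),
\qquad
|\lambda u(\lambda)|=2\Bigl|\sum_{l=1}^ne^{i\theta l^2}\Bigr|+\mathcal O(n^{1/2}).
\]
Here $16\le\theta n^2\le Cn^{1/4}$ and $\theta^{-1/2}\ge\kappa n^{7/8}$. For large $n$, Lemma~\ref{lem:gauss} gives $|\lambda u(\lambda)|\ge\theta^{-1/2}$, so $|u(\lambda)|^2\ge1/(\beta\omega)$. Integrating in $\omega$ yields $\|u\|_{1/2}^2\ge\kappa\log n$. Lemma~\ref{lem:mellin}(i) provides the dimensions $N_n$.

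\emph{Case 4: $R$ is A-stable and $R(\infty)=1$.} Fix $\varepsilon\in(0,T)$. We build a mesh backward in time, starting from a mesh of width at most $\varepsilon$ on $[\varepsilon,T]$ with zero samples. Suppose the cells and samples in $[r,T]$ have been chosen, where $r\le\varepsilon$. Let $u$ be their contribution to the symbol, and let $\Pi$ be the product of their factors $R(\tau_k\lambda)$. Neither depends on the nodes in $(0,r)$.

Put $g_\nu(x)=\mathbf 1_{(1/2,1]}(x)\cos\nu x$. As $\nu\to\infty$, we have $\|\hat g_\nu\|_{1/2}^2\to\frac14$, while $\hat g_\nu\to0$ weakly, and also pointwise and boundedly on $\Re\lambda=1/2$. Since $|\Pi|\le1$ on this line and $\Pi(\infty)=1$, it follows that
\[
\|u+\Pi\hat g_\nu\|_{1/2}^2\to\|u\|_{1/2}^2+\tfrac14 .
\]
Now divide $[0,r]$ into $2m$ equal cells, sample $g_\nu(t/r)$ at the nodes, and let $u_m$ be the symbol of this run. For fixed $\nu$, Lemma~\ref{lem:local}(i) holds for every choice of dimensions. By Lemma~\ref{lem:mellin}(i), this means that $\|u_m-\hat g_\nu\|_{1/2}\to0$ as $m\to\infty$. Choosing first $\nu$ and then $m$ large, we obtain
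\[
\|u+\Pi u_m\|_{1/2}^2\ge\|u\|_{1/2}^2+\tfrac15 .
\]
The samples in $[0,r/2]$ vanish. We may therefore keep only the new cells in $[r/2,r]$ and repeat with $r/2$ in place of $r$. After $M$ rounds, complete the mesh by a single cell with sample zero. Then $h\le\varepsilon$, and the symbol has squared norm at least $M/5$. Since $\varepsilon$ and $M$ are arbitrary, Lemma~\ref{lem:mellin}(i) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
If the condition holds, Lemmas~\ref{lem:local}(ii) and~\ref{lem:forget} bound the upper limit of the error by $\osc(T)(\sqrt\delta+C\delta^\gamma)$ for every $\delta\in(0,1]$. Let $\delta\to0$. If the condition fails, apply Lemmas~\ref{lem:amplify} and~\ref{lem:local}(iii).
\end{proof}

The convergence also extends from the terminal time to the whole trajectory.

\begin{corollary}\label{cor:time}
Suppose $R$ satisfies the condition of a regime in Theorem~\ref{thm:class}, and let $f$ be Riemann integrable. For meshes of $[0,T]$ in that regime and $0<\varepsilon\le T$,
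\[
\max_{t_m\ge\varepsilon}|c^m-c(t_m)|\to0\qquad\text{as }h\to0 .
\]
In (c) and (d) this holds uniformly in $N$. If $f$ is continuous at $0$, one may take $\varepsilon=0$.
\end{corollary}

\begin{proof}
Given any sequence of such runs with $h\to0$, stop each at an index attaining the maximum. The stopped runs form a refining sequence in the same regime, which proves the first two claims. For $0<t_m<\varepsilon$, apply Lemma~\ref{lem:forget} with $\delta=1$ to the run stopped at $m$. With \eqref{eq:bessel}, it bounds the error by $C\osc(\varepsilon)$.
\end{proof}

\begin{remark}
The generalized bilinear transforms $R(z)=(1-(1-\alpha)z)/(1+\alpha z)$, $0\le\alpha\le1$, satisfy (c) and (d) exactly when $\alpha>1/2$. The usual choice $\alpha=1/2$ satisfies (b) but not (c). The Pad\'e approximant $(12-6z+z^2)/(12+6z+z^2)$ satisfies (c) but not (d).
\end{remark}

\begin{remark}
Since the sampling points are free, the class of bounded inputs cannot be enlarged. Take $N=1$ and uniform meshes of $[0,T]$. For large $n$ and $l\ge\delta n$, we have $w_l(1)\ge\kappa_\delta/n$. If $c^n$ has a limit independent of the $\xi_k$, the gap between the upper and lower Darboux sums over these cells must tend to $0$. As $\delta>0$ is arbitrary, a bounded $f$ with this property is Riemann integrable.
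\end{remark}

\section{Dimension threshold analysis}

Theorem~\ref{thm:class} shows that some standard methods need a restriction on $N$. In this section, we determine that restriction.

\begin{theorem}[Exact dimension thresholds]\label{thm:five}
Run each of the five standard methods with $n$ equal steps on $[0,T]$ and dimension $N=N_n$. Then $|c^n-c(T)|\to0$ for all inputs of the indicated class if and only if the following condition holds.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Method & Riemann integrable inputs & Continuous inputs\\
\midrule
backward Euler, zero-order hold & no condition & no condition\\
bilinear, approximate bilinear & $N_n=o(n/\sqrt{\log n})$ & $N_n=\mathcal O(n/\sqrt{\log n})$\\
forward Euler & $N_n=\mathcal O(\sqrt n)$ & $N_n=\mathcal O(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The main work is the second row. In the next three lemmas, the mesh is uniform and $R(z)=(2-z)/(2+z)$. Now $|\Pi_L|\to1$ at infinity, so Lemma~\ref{lem:mellin}(i) gives no decay of $\Pi_L(A)$. We recover the decay from the finite dimension by a contour integral.

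\begin{lemma}\label{lem:contour}
If $L$ is an integer with $N^2/n\le L\le n$, then $\|\Pi_L(A)\|\le C\sqrt{L/n}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $\lambda=\frac12+\mu$ and $\mu=a+i\omega$. For a number $Y\in[1,N]$ to be chosen, let $\Gamma$ be the boundary of the rectangle $0\le a\le2N$, $|\omega|\le Y$. It encloses the eigenvalues of $A$. Define
\[
\rho_m=\frac{\lambda+m-1}{\lambda-m},\quad S=\prod_{m=1}^N\rho_m,\quad
U_i=\frac{B_i}{\lambda+i-1}\prod_{m=i+1}^N\rho_m^{-1},\quad
V_j=\frac{B_j}{\lambda+j-1}\prod_{m=1}^{j-1}\rho_m^{-1}.
\]

\emph{Step 1: reduction to a scalar bound.} Forward substitution shows that the $(i,j)$ entry of $(\lambda-A)^{-1}$ for $i>j$ is
\[
\frac{B_iB_j}{(\lambda-i)(\lambda-j)}\prod_{j<m<i}\rho_m=SU_iV_j .
\]
For $i=j$, we have $SU_iV_i=\frac1{\lambda-i}-\frac1{\lambda+i-1}$. For $i<j$, the product $SU_iV_j$ is analytic on $\Re\lambda>0$. Thus, for unit vectors $x,y\in\mathbb C^N$,
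\[
x^{\mathsf T}\Pi_L(A)y=\frac1{2\pi i}\oint_\Gamma\Pi_L\,S\,UV\,d\lambda,\qquad U=\sum_ix_iU_i,\quad V=\sum_jy_jV_j .
\]
Each of the families $(U_i)$ and $(V_j)$ is orthonormal in $H^2_{1/2}$. Indeed, $|\rho_m|=1$ on $\Re\lambda=1/2$, the function $\rho_m^{-1}$ vanishes at $m$, and $1/(\lambda+m-1)$ is the reproducing kernel at $m$, of norm $1/B_m$. So $\|U\|_{1/2}=\|V\|_{1/2}=1$.

Each vertical side contributes at most $1$ to $\frac1{2\pi}\oint|U|^2|d\lambda|$. Each horizontal side contributes at most $1/2$, because the Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$. The same holds for $V$. By Cauchy--Schwarz,
\begin{equation}\label{eq:contour}
\|\Pi_L(A)\|\le3\max_\Gamma|\Pi_LS| .
\end{equation}

\emph{Step 2: the factor $\Pi_L$.} Let $\sigma=\Re\lambda=a+\frac12$ and $\eta=4k\sigma/(4k^2+|\lambda|^2)\in[0,1]$. Then $|R(\lambda/k)|^2=(1-\eta)/(1+\eta)\le e^{-2\eta}$. If $M=\lceil\max(L,|\lambda|)\rceil\le n$, then
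\[
\sum_{k=M+1}^n\frac{4k}{4k^2+|\lambda|^2}\ge\sum_{k=M+1}^n\Bigl(\frac1k-\frac{|\lambda|^2}{4k^3}\Bigr)\ge\log\frac{n+1}{M+1}-\frac18 .
\]
Since $M\le L+|\lambda|$ and $L\ge1$, it follows that
\begin{equation}\label{eq:Pi}
|\Pi_L(\lambda)|\le\bigl(3(L+|\lambda|)/n\bigr)^{a+1/2}.
\end{equation}
If $M>n$, this holds because $|\Pi_L|\le1$.

\emph{Step 3: the factor $S$.} On the left side of $\Gamma$, $|S|=1$. We claim that on the other three sides
\begin{equation}\label{eq:S}
|S(\lambda)|\le\bigl(C_1N^2/|\mu|^2\bigr)^a,\qquad C_1=5e^6 .
\end{equation}
Put $y_m=m-\frac12$, so that $\rho_m=(\mu+y_m)/(\mu-y_m)$. On the right side, $|\rho_m|\le3$, $a=2N$, and $|\mu|^2\le5N^2$, which gives \eqref{eq:S}. On the horizontal sides,
\[
\log|S|=\sum_{m=1}^N\bigl(\psi(y_m+a)-\psi(y_m-a)\bigr),\qquad\psi(y)=\tfrac12\log(y^2+Y^2).
\]
The total variation of $\psi'$ on $\mathbb R$ is $2/Y\le2$. Differentiating and comparing the two sums with integrals over $[0,N]$, we get
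\[
\frac{d}{da}\log|S|\le\psi(N+a)+\psi(N-a)-2\psi(a)+4\le\log\frac{5N^2}{a^2+Y^2}+4 .
\]
Integrate from $0$ to $a$, using $b^2+Y^2\ge(b/a)^2(a^2+Y^2)$ for $0\le b\le a$. This proves \eqref{eq:S}.

\emph{Step 4: the choice of $Y$.} Let $K=18C_1$. If $L>n/K^2$, the lemma follows from $\|\Pi_L(A)\|\le1$. Otherwise take $Y=\max(1,KN\sqrt{L/n})\in[1,N]$. The hypothesis $N\le\sqrt{Ln}$ gives $Y\le KL$. On the three sides in \eqref{eq:S}, we have $|\mu|\ge Y$ and $|\lambda|\le2|\mu|$, so
\[
\frac{3C_1N^2(L+|\lambda|)}{n|\mu|^2}\le3C_1\Bigl(\frac{N^2L}{nY^2}+\frac{2N^2}{nY}\Bigr)\le3C_1\Bigl(\frac1{K^2}+\frac2K\Bigr)\le\frac12 .
\]
By \eqref{eq:Pi} and \eqref{eq:S}, everywhere on $\Gamma$,
\[
|\Pi_LS|\le\Bigl(\frac{3((K+2)L+a)}{n}\Bigr)^{1/2}2^{-a}\le C\sqrt{L/n}.
\]
Now apply \eqref{eq:contour}.
\end{proof}

\begin{lemma}\label{lem:upper}
For $n\ge2$, $N\ge1$, and $0<\delta\le1$,
\[
\Lambda(\delta)\le C\Bigl(\sqrt\delta+\frac{N+\sqrt n}{n}\sqrt{\log n}\Bigr).
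\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:energy} gives $\Lambda(1)^2\le1+\log n$, which suffices for $N>n$. Otherwise let $L=\lceil N^2/n\rceil\le n$. By Lemma~\ref{lem:contour}, each term of \eqref{eq:dyadic} with $q_i>L$ contributes at most $C\sqrt{q_i/n}$ to $|c^n|$. These terms total at most $C\sqrt\delta$. The remaining samples have indices at most $L$. They contribute $\Pi_L(A)v(A)B$ for some $v$ with $\|v\|_0^2\le1+\log n$. Apply Lemma~\ref{lem:contour} again, noting that $\sqrt{L/n}\le(N+\sqrt n)/n$.
\end{proof}

The next lemma shows that the term $N\sqrt{\log n}/n$ is attained by samples confined to a vanishing initial part of the interval.

\begin{lemma}\label{lem:lower}
There is an absolute constant $\kappa>0$ such that the following holds for all large $n$ and $n^{3/4}\le N\le n$. For each of the two bilinear methods, there are samples $f_l\in[-1,1]$, vanishing unless $1\le l\le n^{3/5}$, with
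\[
|c^n|\ge\kappa\,\frac Nn\sqrt{\log n}.
\]
\end{lemma}

\begin{proof}
The methods have real coefficients. It therefore suffices to use complex samples with $|f_l|\le1$ and then pass to their real or imaginary parts. For a number $\Omega\in[n^{1/3},n]$ to be chosen, put $L=\lfloor\Omega^{3/5}\rfloor$ and
\[
f_l=(-1)^le^{2il^2/\Omega}\quad(1\le l\le L),\qquad f_l=0\quad\text{otherwise}.
\]
Let $u$ be the symbol for the approximate bilinear method. Its weights are
\[
w_l(\lambda)=(-1)^l\,\Pi_0(\lambda)\,\frac2{\lambda+2l}\prod_{k=1}^l\frac{\lambda+2k}{\lambda-2k}.
\]
Take $\lambda=\frac12+i\omega$ with $\Omega\le\omega\le2\Omega$. For $l\le L$, the logarithm of the last product is
\[
\frac{2l(l+1)}\lambda+\mathcal O(L^4/\Omega^3)=-\frac{2il^2}\omega+\mathcal O(\Omega^{-2/5}).
\]
Also $\lambda/(\lambda+2l)=1+\mathcal O(\Omega^{-2/5})$. With $\theta=2/\Omega-2/\omega$, which ranges over $[0,1/\Omega]$, we obtain
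\[
u(\lambda)=\frac{2\Pi_0(\lambda)}\lambda\Bigl(\sum_{l=1}^Le^{i\theta l^2}+\mathcal O(\Omega^{1/5})\Bigr).
\]
Here $\theta L^2\le\Omega^{1/5}$ and $\theta^{-1/2}\ge\Omega^{1/2}$. By Lemma~\ref{lem:gauss}, the bracket has modulus at least $\frac12\theta^{-1/2}$ when $16/L^2\le\theta\le1/\Omega$ and $n$ is large.

Next, $|R(\lambda/k)|^{-2}=1+4k/|2k-\lambda|^2$. Splitting the sum at $k=\Omega$, we find
\[
\log|\Pi_0(\lambda)|^{-2}\le\sum_{k=1}^n\frac{4k}{(2k-\frac12)^2+\Omega^2}\le\log\frac n\Omega+C .
\]
Thus $|\Pi_0|^2\ge\kappa\Omega/n$. Since $d\theta=2\,d\omega/\omega^2$,
\begin{equation}\label{eq:window}
\int_\Omega^{2\Omega}|u(\tfrac12+i\omega)|^2d\omega\ge\kappa\frac\Omega n\int_{16/L^2}^{1/\Omega}\frac{d\theta}\theta\ge\kappa'\frac\Omega n\log\Omega .
\end{equation}

It remains to show that this energy is visible in the first $N$ components. Put $\tilde u=u$ for the approximate bilinear method. For the bilinear method, \eqref{eq:average} and $f_n=0$ give the symbol $\tilde u=u/(1-\lambda/(2n))$. It has no pole at $2n$, because $u$ contains the factor $R(\lambda/n)$. In both cases $c^n=\tilde u(A)B$. Set
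\[
v(\lambda)=\frac{\tilde u(\lambda)}{1+\lambda/\Omega}.
\]
On the segment in \eqref{eq:window}, $|v|\ge|u|/8$. Hence $\|v\|_{1/2}^2\ge\kappa_1(\Omega/n)\log\Omega$ for an absolute $\kappa_1\in(0,1]$. On the imaginary axis, $|\lambda v|\le\Omega|u|$. Hence Lemma~\ref{lem:energy} gives $\|\lambda v\|_0^2\le\Omega^2(1+\log L)\le\Omega^2\log\Omega$. Parts (i) and (iii) of Lemma~\ref{lem:mellin} now yield
\[
|c^n|^2\ge|v(A)B|^2\ge\Bigl(\frac{\kappa_1\Omega}n-\frac{\Omega^2}{N^2}\Bigr)\log\Omega .
\]
Choose $\Omega=\kappa_1N^2/(2n)$, which lies in $[n^{1/3},n]$ for large $n$. The right side is then at least $\frac{\kappa_1^2}{12}(N/n)^2\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Recall that $|c(T-h)-c(T)|\to0$ uniformly in $N$. Iterates with index $n-1$ may therefore be compared with either vector.

\emph{Backward Euler and zero-order hold.} Backward Euler is covered by Theorem~\ref{thm:class}(d). By \eqref{eq:bessel}, the zero-order hold error is at most $T^{-1/2}$ times the $L^2$ distance from $f$ to its step function approximation. This distance tends to $0$ for Riemann integrable $f$.

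\emph{Bilinear methods: sufficiency.} By \eqref{eq:average}, it is enough to treat the approximate bilinear runs with $n$ and $n-1$ steps. If $N_n=o(n/\sqrt{\log n})$, Lemma~\ref{lem:upper} gives $\limsup\Lambda(\delta)\le C\sqrt\delta$. If $N_n=\mathcal O(n/\sqrt{\log n})$, it gives $\limsup\Lambda(\delta)\le C$, while $\osc(\delta T)\to0$ for continuous $f$. In either case, let $\delta\to0$ in Lemma~\ref{lem:local}(ii).

\emph{Bilinear methods: necessity.} Replacing $N_n$ by $\min(N_n,n)$ does not increase the error and does not affect either condition. So assume $N_n\le n$. If $N_n\sqrt{\log n}/n$ is unbounded, Lemma~\ref{lem:lower} and the uniform boundedness principle give a continuous input with unbounded errors, as in Lemma~\ref{lem:local}(iii).

Suppose only that $N_n\sqrt{\log n}/n\ge a>0$ for all $n$ in an infinite set $J$. For large $n\in J$, interpolate the samples of Lemma~\ref{lem:lower} by narrow tents. This gives a continuous $F_n$ with those values at all the nodes and with
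\[
|F_n|\le1,\qquad\operatorname{supp}F_n\subset\bigl(T/(2n),\,2Tn^{-2/5}\bigr),\qquad\int_0^T|F_n|\le T/n^2 .
\]
Choose large $n_1<n_2<\cdots$ in $J$ so that $2n_{i+1}^{-2/5}<1/(2n_i)$, and so that the error with $n_{i+1}$ steps for $F_{n_1}+\dots+F_{n_i}$ is at most $1/i$. The latter is possible by Lemma~\ref{lem:local}(i) and \eqref{eq:average}.

The supports of the $F_{n_i}$ are disjoint and accumulate only at $0$. Thus $f=\sum_iF_{n_i}$ is bounded and continuous on $(0,T]$, hence Riemann integrable. Consider the run with $n_i$ steps. The terms before $F_{n_i}$ produce an error $o(1)$, and the terms after it vanish at every node. By \eqref{eq:bessel}, the exact state of $\sum_{j\ge i}F_{n_j}$ is $o(1)$. The error for $f$ is therefore at least $\kappa a-o(1)$.

\emph{Forward Euler.} A shift of the index by one does not affect the condition, so consider \eqref{eq:scheme} with $R(z)=1-z$ and $n$ uniform steps. Let $(x)_i$ denote the rising factorial. As observed in the proof of \cite[Lemma~5]{park}, the weights telescope:
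\[
w_l(i+1)=\frac1l\prod_{k=l+1}^n\frac{k-i-1}k=\frac1n\,\frac{(1-l)_i}{(1-n)_i}\qquad(0\le i<n).
\]
We also have $P_q(2x-1)=(-1)^q\sum_{i=0}^q(-q)_i(q+1)_i\,x^i/(i!)^2$. For $f_0=0$ and $q<\min(N,n)$, identity \eqref{eq:chi} now gives
\begin{equation}\label{eq:hahn}
c^n_{q+1}=\frac{(-1)^q\sqrt{2q+1}}n\sum_{l=1}^nf_l\,Q_q(l-1),\qquad
Q_q(x)=\sum_{i=0}^q\frac{(-q)_i(q+1)_i(-x)_i}{(i!)^2(1-n)_i}.
\end{equation}
These are the Hahn polynomials $Q_q(x;0,0,n-1)$. Their orthogonality relation \cite[Section~9.5]{koekoek} is
\begin{equation}\label{eq:orth}
\frac{2q+1}n\sum_{x=0}^{n-1}Q_q(x)Q_{q'}(x)=\delta_{qq'}\prod_{i=1}^q\frac{n+i}{n-i}\qquad(0\le q,q'<n).
\end{equation}

If $N_n=\mathcal O(\sqrt n)$, the products in \eqref{eq:orth} are bounded for $q<N_n$ and large $n$. Bessel's inequality then gives $|c^n|^2\le\frac Cn\sum_l|f_l|^2$. By convergence of Riemann sums, \eqref{eq:bessel}, and density in $L^2$, it suffices to treat polynomials $f$ with $f(0)=0$. For such $f$, the components with $q>\deg f$ vanish in both the numerical and the exact state. The remaining components converge by Theorem~\ref{thm:class}(a).

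Conversely, let $q=\min(N_n,n)-1\ge1$ and take $f_l=\cos(q\arccos(2l/n-1))$ for $l\ge1$. This is a polynomial in $l$ of degree $q$ with leading coefficient $4^q/(2n^q)$. The leading coefficient of $Q_q$ has modulus $\binom{2q}q/\prod_{i=1}^q(n-i)$. By \eqref{eq:hahn} and \eqref{eq:orth},
\[
|c^n_{q+1}|=\frac{4^q}{2\sqrt{2q+1}\binom{2q}q}\prod_{i=1}^q\Bigl(1+\frac in\Bigr)\ge\frac{q^2}{4n},
\]
where we used $(2q+1)\binom{2q}q^2 16^{-q}=\prod_{i=1}^q(1-\frac1{4i^2})\le1$. If $N_n^2/n$ is unbounded, so is $\Lambda(1)$, and Lemma~\ref{lem:local}(iii) applies.
\end{proof}

\begin{remark}
The counterexample for the bilinear methods satisfies $f(0)=0$ and $\frac1t\int_0^t|f|\le\sum_{n_i>T/(2t)}2/n_i\to0$ as $t\to0$. It has a Lebesgue point at $0$, so the ODE is well-posed for it in the sense of \cite[Theorem~1]{park}. The sufficiency proof for $N_n=\mathcal O(n/\sqrt{\log n})$ used only Riemann integrability and continuity at $0$. At the threshold, continuity at this one point thus guarantees convergence, while a Lebesgue point does not.
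\end{remark}

\section{Conclusion}

We extended the convergence theorem of Park, Suh, Hong, and Ryu to arbitrary meshes and growing dimension, with conditions that are both necessary and sufficient. Theorem~\ref{thm:class} decides convergence from the stability function alone. Theorem~\ref{thm:five} gives the exact range of dimensions for the five standard methods, including the threshold $n/\sqrt{\log n}$ for the bilinear rules. The classification concerns schemes that freeze the coefficient $1/t$ and the input on each step. Multistage methods that evaluate them at several points per step remain to be classified.

\end{document}
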